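# Perpetual motion of the Cavity Master Equation in the infinite Viana–Bray spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Cavity Master Equation (CME) comes to rest, as the Glauber dynamics it approximates does. We study the zero-field ±J Viana–Bray model on Erdős–Rényi graphs of mean degree $c$, started from a uniformly magnetized state, with the size sent to infinity before the time. We prove that at every positive temperature with $c\tanh^2\beta J>1$ the answer is no. The local magnetizations of the CME move by a non-vanishing mean-square amount in every late unit of time, while the true ones slow down. For $c\tanh^2\beta J<1$, weakly magnetized states relax to the paramagnet. We also prove that on finite graphs with couplings of equal strength the stationary points of the CME are exactly the fixed points of belief propagation. For the ferromagnet and the Random Field Ising model on the same random graphs, started with all spins up, the error of the CME vanishes at long times.

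## I. Introduction

A spin system in contact with a heat bath must spend free energy to change its local magnetizations. The supply per spin is finite, so the motion slows down. This holds even for a glass that never reaches equilibrium. An approximate closure of the Master Equation need not inherit this property, even when it is built from rates that satisfy detailed balance.

The Cavity Master Equation was introduced by Aurell, Del Ferraro, Domínguez and Mulet [1]. It evolves the law of a spin while one of its neighbours is *held fixed*, so each of its variables receives information from only one side of an edge. In the tests of [1] it agrees well with simulations of the ferromagnet and the Random Field Ising model (RFIM). For the Viana–Bray model [2] at low temperature it gives a non-zero Edwards–Anderson parameter and an error that grows with time. This failure was attributed to the structure of the glassy phase space.

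Later work produced higher-order and modified closures [3,4], but the low-temperature spin glass remained poorly described [4]. The closest study of long times is that of Domínguez, Machado and Mulet [5]. They reduced the stationary CME to belief propagation (BP) under the additional assumption that the stationary state has Boltzmann form. An H-theorem is known for a different closure, for diffusions on regular trees [6]. We know of no result deciding whether the CME relaxes in a spin glass.

For discrete-time iterations, non-convergence is familiar. It has been observed for dynamic cavity equations [7]. For BP it has been related to a two-replica instability [8,9] and to the failure of endogeny [10,11]. Such instabilities do not settle our question. A differential equation could have stationary points unrelated to BP, or it could drift ever more slowly without converging, as an aging system does.

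Here we exclude both possibilities. For the zero-field ±J model in the thermodynamic limit, the CME keeps a speed bounded away from zero, on average over each unit of time, throughout the spin-glass phase.

Section II defines the dynamics and states the results. Section III identifies the stationary points, and Section IV transfers the problem to a tree. Section V studies the stability of the paramagnet. Section VI shows that one-sided messages cannot come close to solving BP while depending on the initial condition. Section VII combines these facts, and Section VIII compares the outcome with the exact dynamics.

## II. The Model Dynamics

Spins $\sigma_i=\pm1$ on a graph with $N$ sites flip at the Glauber rates
$$r_i(\sigma_i,\sigma_{\partial i})=\tfrac12\Big[1-\sigma_i\tanh\Big(B_i+\sum_{k\in\partial i}K_{ik}\sigma_k\Big)\Big].$$
Throughout, $K_{ik}=\pm K$ with $0<K=\beta J<\infty$, and $\theta=\tanh K$. The CME reads
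$$\dot p(\sigma_i|\sigma_j)=-\sum_{\sigma_{\partial i\setminus j}}\Big[r_i(\sigma_i,\sigma_{\partial i})\,p(\sigma_i|\sigma_j)\prod_{k\in\partial i\setminus j}p(\sigma_k|\sigma_i)-(\sigma_i\to-\sigma_i)\Big].\tag{1}$$
The single-site probability $P(\sigma_i)$ obeys the same equation with no neighbour excluded.

Let $x^s_{i\to j}$ be the mean of $\sigma_i$ under $p(\sigma_i|\sigma_j=s)$. We call the pair $(x^+_{i\to j},x^-_{i\to j})$ a message. Let $m_i$ be the mean of $\sigma_i$ under $P$, and $M_i$ its mean under the exact dynamics. The spins are initially independent with mean $m_0\in(0,1]$, so all these quantities start at $m_0$. Reference [1] uses $m_0=1$.

With $f(h)=\operatorname{artanh}(\theta\tanh h)$, the BP equations are
$$h_{i\to j}=B_i+\sum_{k\in\partial i\setminus j}\operatorname{sgn}(K_{ik})f(h_{k\to i}).\tag{2}$$

**Theorem 1.** *On any finite graph with couplings $\pm K$ and arbitrary fields, the stationary points of (1) are exactly the messages $x^s_{i\to j}=\tanh(h_{i\to j}+sK_{ij})$ with $h$ a solution of (2).*

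For the remaining results the graph is $G(N,c/N)$. An overline denotes the limit in probability of a site average as $N\to\infty$ at fixed time. In the Viana–Bray model $B_i=0$ and the signs of the couplings are independent and uniform. Its transition lies at $c\theta^2=1$ [2]. We measure the motion of a function $y$ by
$$\Omega_t[y]=\min_{z\in\mathbb R}\int_t^{t+1}(y(\tau)-z)^2d\tau\ \le\ \int_t^{t+1}\dot y(\tau)^2d\tau .$$

**Theorem 2.** *Consider the Viana–Bray model.*

*(a) If $c\theta^2>1$, then for every $m_0\in(0,1]$,*
$$\liminf_{t\to\infty}\ \overline{\Omega_t[m]}>0.\tag{3}$$
*Moreover $\liminf_{t\to\infty}\overline{m(t)^2}>0$, and $\overline{m(t)m(t')}\to0$ as $t'\to\infty$ for each fixed $t$.*

*(b) If $c\theta^2<1$, there is $m_*>0$ such that $\overline{m(t)^2}\to0$ whenever $m_0\le m_*$.*

Inequality (3) is our main result. The last two statements in (a) show that the motion is not periodic. For the parameters of [1], $c=3$ and $J=1/3$, part (a) covers $0<T<0.506$, which includes the temperature $T=0.25$ studied there.

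The last result concerns the error used in [1], $\delta m(t)^2=\overline{(m(t)-M(t))^2}$.

**Theorem 3.** *(a) In the Viana–Bray model, $\int_0^\infty\overline{\dot M^2}\,dt\le2(\log2+cK)$. If $c\theta^2>1$, then $\liminf_{t\to\infty}\int_t^{t+1}\delta m(\tau)^2d\tau>0$.*

*(b) If all couplings equal $K$, the fields are i.i.d. and $m_0=1$, then $\delta m(t)\to0$ for every $c$ and $K$.*

## III. Stationary Points

Consider one site with field $B$ and $d$ incoming messages $x_1,\dots,x_d$. After relabelling the neighbouring spins, all its couplings equal $K$. Equation (1) becomes
$$\dot x^s=(1-x^s)U^s-(1+x^s)D^s=\gamma^s(\hat x^s-x^s),\tag{4}$$
where
$$U^s=\Big\langle\frac{1+\tanh H_s}2\Big\rangle_{-},\qquad D^s=\Big\langle\frac{1-\tanh H_s}2\Big\rangle_{+},\qquad H_s=B+K\Big(s+\sum_k\sigma_k\Big).$$
Under $\langle\cdot\rangle_\pm$ the $\sigma_k$ are independent with means $x_k^\pm$. We call $\gamma^s=U^s+D^s$ the rate and $\hat x^s=(U^s-D^s)/\gamma^s$ the target. Taking $s=0$, with all neighbours as inputs, gives the equation for the magnetization. We always have
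$$\tfrac12e^{-2|B|-2K(d+1)}\le U^s,D^s\le1.\tag{5}$$

Messages of BP form lie on the curve $\chi(h)=(\tanh(h+K),\tanh(h-K))$. Inside $(-1,1)^2$, this curve is the zero set of
$$\Delta(x)=\operatorname{artanh}x^+-\operatorname{artanh}x^--2K .$$

**Lemma 1.** *If $x_k=\chi(h_k)$ with $h_k\in[-\infty,\infty]$, then $\hat x^s=\tanh(sK+B+\sum_kf(h_k))$. For arbitrary inputs in $(-1,1)^2$,*
$$|\Delta(\hat x)|\le\min\{2K,\ \lambda_d\max_k|\Delta(x_k)|\},\tag{6}$$
*where $\lambda_d<1$ depends only on $d$, $B$ and $K$.*

*Proof.* Write $x_k^\pm=\tanh(h_k^\pm\pm K)$ and $F_s(\mathbf h)=\sum_\sigma e^{\mathbf h\cdot\sigma}/\cosh H_s$. The identity $1\pm\tanh H=e^{\pm H}/\cosh H$ gives
$$\operatorname{artanh}\hat x^s=sK+B+\frac12\sum_k\log\frac{\cosh(h_k^++K)}{\cosh(h_k^--K)}+\frac12\log\frac{F_s(\mathbf h^-)}{F_s(\mathbf h^+)}.$$
Setting $\mathbf h^+=\mathbf h^-$ proves the first claim, and infinite values follow by continuity.

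In general $\Delta(\hat x)=\frac12[L(\mathbf h^+)-L(\mathbf h^-)]$, where $L=\log(F_-/F_+)$. We have $|L|\le2K$ and $h_k^+-h_k^-=\Delta(x_k)$. It therefore suffices to bound $\sum_k|\partial_kL|$ by a constant less than 2.

Let $S=\sum_k\sigma_k$ and $w(y)=1/\cosh(B+Ky)$. Then $\partial_kL=E_-\sigma_k-E_+\sigma_k$, where $E_s$ refers to the weights $e^{\mathbf h\cdot\sigma}w(S+s)$. Let $\pi$ and $\pi_k$ be the laws of $S$ and $S-\sigma_k$ under the weights $e^{\mathbf h\cdot\sigma}$. Both are log-concave, being laws of sums of independent $\pm1$ variables.

Given $S$, the odds of $\sigma_k=1$ are $e^{2h_k}\pi_k(S-1)/\pi_k(S+1)$, which increase with $S$. The ratio $w(S-1)/w(S+1)$ also increases. Hence $\partial_kL\ge0$, and $\sum_k|\partial_kL|=E_-S-E_+S$.

Under $E_s$, the variable $S+s$ has weights $w(y)\pi(y-s)$. Since $\pi(y-1)/\pi(y+1)$ increases, the law for $s=1$ dominates the law for $s=-1$. Their supports differ, so $E_+S+1>E_-S-1$.

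This last argument also applies when some $h_k$ are infinite. Thus $E_-S-E_+S$ is a continuous function of $(\tanh h_k)_k\in[-1,1]^d$ that is everywhere less than 2. Its maximum is then less than 2. ∎

*Proof of Theorem 1.* At a stationary point each message equals its target, which lies in $(-1,1)^2$ by (5). Relabelling spins does not change $|\Delta|$. Applying (6) to a directed edge that maximizes $|\Delta|$ gives $\Delta=0$ everywhere. The first part of Lemma 1 then shows that stationarity is equivalent to (2). ∎

## IV. The Dynamics on the Tree

Let $\mathcal T$ be the Galton–Watson tree with root $o$ and Poisson($c$) offspring. Write $\mathcal T_v$ for the subtree rooted at $v$, $|v|$ for the generation of $v$, and $Z_n$ for the size of generation $n$. For each $n$, the empirical law of the depth-$n$ neighbourhoods in $G(N,c/N)$, with their i.i.d. couplings and fields, converges in probability to the corresponding law for $\mathcal T$ [12].

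The right side of (4) decreases in $x^s$ and is 1-Lipschitz in each input, in the maximum norm. Altering the messages of generation $n$ therefore changes the root, up to time $t$, by at most $2Z_nt^n/n!$. The same bound holds for the exact magnetization, since a disturbance needs $n$ successive updates along a path. The bound has mean $2(ct)^n/n!\to0$. Both dynamics are thus well defined on $\mathcal T$, and our overlines exist and equal expectations at the root.

From here through Section VII we take $B=0$. On a tree the signs can be gauged away, as in [13]. Choose a uniform sign $\xi_o$, let $\xi_v$ be its product with the signs of the couplings between $o$ and $v$, and replace $\sigma_v$ by $\xi_v\sigma_v$. All couplings become $K$. The message $x_v$ from $v$ towards the root then solves (4) with
$$x_v^s(0)=m_0\xi_v,\qquad \xi_v\ \text{independent uniform signs}.$$
It depends only on $\mathcal T_v$ and the signs in $\mathcal T_v$. The root magnetization is $m_o=x_o^0$, and the quantities in Theorem 2 are unaffected by the gauge.

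Put $a_v=(x_v^++x_v^-)/2$ and $b_v=(x_v^+-x_v^-)/2$. A subscript $\mathcal T$ will denote conditioning on the tree. Equation (4) has three elementary properties.

* **Order.** Ordered inputs and initial values give ordered solutions. In particular $x_v^s(t)$ is an increasing function of $\xi$.
* **Symmetry.** Reversing $\xi$ maps $x^s$ to $-x^{-s}$. Hence $E_{\mathcal T}a_v=E_{\mathcal T}m_o=0$.
* **Forgetting.** By (5), if the inputs of two copies of a site approach each other as $t\to\infty$, so do the outputs, whatever their initial values.

We use two standard inequalities. Harris's inequality [14] says that increasing functions of independent signs have non-negative covariance. The Bessel and Efron–Stein inequalities [15] say that a function $Y$ of independent blocks satisfies
$$\sum_j\operatorname{Var}E[Y|\text{block }j]\ \le\ \operatorname{Var}Y\ \le\ \tfrac12\sum_jE(Y-Y^{(j)})^2,\tag{7}$$
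where $Y^{(j)}$ is obtained by resampling block $j$.

Since $\gamma^s\le2$, the quantity $\dot x^s+2x^s$ increases with $\xi$. So does $x^s(t)-e^{-2(t-t')}x^s(t')$ for $t\ge t'$. For $y=a_o$ or $y=m_o$, Harris's inequality and then Cauchy–Schwarz give
$$E[y(t)y(t')]\ge e^{-2(t-t')}Ey(t')^2,\qquad Ey(t)^2\ge e^{-4(t-t')}Ey(t')^2.\tag{8}$$

### Long-time limits

Let $t_j\to\infty$, with $m_0$ allowed to depend on $j$. The shifted trajectories $x_v^s(t_j+\cdot)$, $s\in\{-1,0,1\}$, are bounded and 2-Lipschitz. Along a subsequence, the trajectories of the root and its children therefore converge jointly in law, locally uniformly in time.

We call the result a *limit system*. In it, the root has $d\sim$ Poisson($c$) children with independent trajectories of some law $\mu$. The root's trajectory also has law $\mu$, and it solves (4) on all of $\mathbb R$. By (5), $x_o^s(t)$ is a weighted average of the past targets and lies in $(-1,1)$.

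**Lemma 2.** *In a limit system the following hold.*

*(i) If the messages are almost surely constant on $[0,1]$, then on that interval $x_v=\chi(h_v)$, with $h_o=\sum_kf(h_k)$.*

*(ii) If almost surely $a=0$ on $(-\infty,0]$, then on that interval $x^s=s\theta$ for $s=-1,0,1$.*

*Proof.* Let $\zeta_v$ be the supremum of $|\Delta(x_v)|$ over the interval. In case (i), $x_o=\hat x_o$. In case (ii), both $x_o$ and $\hat x_o$ lie on the line $x^-=-x^+$. On this line $\Delta$ is a monotone function of $x^+$, and $x_o^+$ is an average of earlier values of $\hat x_o^+$.

In both cases (6) gives $\zeta_o\le\min\{2K,\lambda_d\max_k\zeta_k\}$. Hence $E\zeta_o^p\le E[d\lambda_d^p]\,E\zeta_o^p<\infty$. By dominated convergence $E[d\lambda_d^p]<1$ for large $p$, so $\zeta_o=0$. Lemma 1 gives the remaining assertions. ∎

Set $V(t)=Ea_o(t)^2$. Together, (8) and Lemma 2(ii) show that
$$t_j\to\infty,\ V(t_j)\to0\quad\Longrightarrow\quad x_o^s(t_j+\cdot)\to s\theta\tag{9}$$
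in probability, uniformly on bounded subsets of $(-\infty,0]$.

## V. Stability of the Paramagnet

A small value of $V$ does not justify linearization, because it may come from rare messages of order one. We therefore estimate the response to an arbitrary disturbance travelling along one path.

### A. Response along a path

Fix $v$ in generation $n$, with ancestors $v=v_0,v_1,\dots,v_n=o$. Let $d_i$ be the number of children of $v_i$. The messages that enter $v_1,\dots,v_n$ from outside the path are called side messages.

Feed two arbitrary continuous message trajectories in at $v_0$, keeping everything else fixed. Call the resulting solutions $x$ and $x'$. For $s,\sigma=\pm$ and $i\ge1$, the differences $y_i=x_{v_i}-x'_{v_i}$ satisfy
$$\dot y_i^s=-\gamma_i^sy_i^s+\sum_\sigma R_i^{s\sigma}y_{i-1}^\sigma,\qquad R_i^{s\sigma}=(1+\sigma x'^s_{v_i})\,\alpha_i^{s\sigma},\qquad y_i(0)=0.\tag{10}$$
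Here $\gamma_i^s$ is the rate in the first solution. The positive slopes $\alpha_i^{s-}=\partial U^s/\partial x^-_{v_{i-1}}$ and $\alpha_i^{s+}=-\partial D^s/\partial x^+_{v_{i-1}}$ depend only on the side messages.

Let $\underline\gamma_i^s$ be the minimum of $\gamma_i^s$ over all values of $x_{v_{i-1}}$. Reversing one neighbour changes a Glauber rate by a factor of at most $e^{4K}$. Hence
$$\gamma_i^s\ge\underline\gamma_i^s,\qquad R_i^{s\sigma}\le2\alpha_i^{s\sigma},\qquad\sum_\sigma2\alpha_i^{s\sigma}\le e^{4K}\underline\gamma_i^s.\tag{11}$$

When all messages equal $\chi(0)$, denote the coefficients by $\Gamma_i$ and $R_i^*$. Differentiating the stationary relation $x_{v_i}=\chi(f(h))$, $x_{v_{i-1}}=\chi(h)$ at $h=0$ shows that the rows of $R_i^*$ sum to $\theta\Gamma_i$. By symmetry, so do its columns.

**Lemma 3.** *There is $C=C(K)$ with the following property. Given $d_1,\dots,d_n$ and $\ell>0$, there are $\ell'>\ell$ and $\eta>0$ such that, if $t\ge\ell'$ and the side messages stay within $\eta$ of $\chi(0)$ during $[t-\ell',t]$, then for all inputs*
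$$e^{-C\theta^i}\le\frac{\gamma_i^s}{\Gamma_i},\ \frac{R_i^{s\sigma}}{R_i^{*s\sigma}}\le e^{C\theta^i}\qquad\text{during }[t-\ell,t].\tag{12}$$

*Proof.* By order, the messages on the path lie between two extreme solutions. In these, the input and the values at time $t-\ell'$ are all $+1$, or all $-1$.

If the side messages equal $\chi(0)$, Lemma 1 and forgetting show that the extreme solutions converge to $\chi(\pm h_i)$. Here $h_0=\infty$ and $h_i=f(h_{i-1})\le K\theta^{i-1}$. Taking $\ell'$ large and then $\eta$ small, we obtain
$$\chi(-2K\theta^{i-1})\le x_{v_i},\,x'_{v_i}\le\chi(2K\theta^{i-1})\qquad\text{during }[t-\ell,t],\quad i\ge1.$$
The functions $\log(1\pm\tanh h)$ are 2-Lipschitz. By (11), $\log\gamma_i^s$ is $e^{4K}$-Lipschitz in $x_{v_{i-1}}$. The path variables therefore change the logarithms of the coefficients by $O(\theta^i)$, with a constant depending only on $K$. The effect of the side messages is at most $\theta^n$ once $\eta$ is small enough. ∎

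We call the path *quiet* at time $t$ if the hypothesis of the lemma holds. We will always choose $\ell$ as a function of the degrees. Under the hypothesis of (9), the probability that a path is quiet at $t_j$, given the first $n$ generations, tends to one. Put $\kappa=e^{-2C/(1-\theta)}$.

### B. Below the transition

**Proposition 1.** *If $c\theta^2>1$, then $\inf_tV(t)>0$.*

*Proof.* By (8), $V(t)\ge m_0^2e^{-4t}$. Suppose the infimum is zero, and let $t_j$ be the first time at which $V=m_0^2/j$. Then $t_j\to\infty$, and $V\ge V(t_j)$ on $[0,t_j]$.

For $|v|=n$ choose $\ell_v=\lceil2\sum_i\Gamma_i^{-1}\rceil$. The Poisson law has all exponential moments, so (5) gives $E\sum_v\ell_v\le C_1nc^n$ for a constant $C_1$. By Cauchy–Schwarz,
$$E\sum_{|v|=n}\ell_v^{-1}\ge\frac{c^n}{C_1n}.\tag{13}$$

For ordered inputs, all the $y_i$ are non-negative. On a quiet path, during the interval in (12), the averages $\bar y_i=(y_i^++y_i^-)/2$ satisfy
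$$\dot{\bar y}_i\ge e^{C\theta^i}\Gamma_i\big(\theta e^{-2C\theta^i}\bar y_{i-1}-\bar y_i\big).$$
Integrating these inequalities gives
$$\bar y_n(t_j)\ge\kappa\theta^n\int_0^{\ell_v}\pi_v(\tau)\,\bar y_0(t_j-\tau)\,d\tau.\tag{14}$$
Here $\pi_v$ is the density of a sum of independent exponential times with rates $e^{C\theta^i}\Gamma_i$. By Markov's inequality, it gives mass at least $1/2$ to $[0,\ell_v]$.

Let $G_v$ be the mean of $a_o(t_j)$ given $\mathcal T$ and the signs in $\mathcal T_v$. Let $P_v$ be the probability, given $\mathcal T$, that the path is quiet. Averaging (14) over the other signs shows that $G_v-Q_v$ increases with the signs in $\mathcal T_v$, where
$$Q_v=P_v\,\kappa\theta^n\int_0^{\ell_v}\pi_v(\tau)\,a_v(t_j-\tau)\,d\tau .$$
The function $Q_v$ is increasing too. Harris's inequality therefore gives $\operatorname{Var}_{\mathcal T}G_v\ge E_{\mathcal T}Q_v^2$, and (7) gives $V(t_j)\ge E\sum_vQ_v^2$.

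None of $P_v$, $\pi_v$, $\ell_v$ depends on $\mathcal T_v$. By (8), for $0\le\tau,\tau'\le t_j$,
$$E[a_v(t_j-\tau)a_v(t_j-\tau')]\ge e^{-2|\tau-\tau'|}V(t_j).$$
Splitting $[0,\ell_v]$ into unit intervals and using Cauchy–Schwarz gives
$$\iint_{[0,\ell_v]^2}\pi_v(\tau)\pi_v(\tau')e^{-2|\tau-\tau'|}d\tau\,d\tau'\ge\frac1{4e^2\ell_v}.$$
Consequently
$$V(t_j)\ge V(t_j)\,\frac{\kappa^2\theta^{2n}}{4e^2}\,E\sum_{|v|=n}\frac{P_v^2}{\ell_v}.$$
Divide by $V(t_j)$ and let $j\to\infty$. Using (13), we find $1\ge\kappa^2(c\theta^2)^n/(4e^2C_1n)$. This is false for large $n$. ∎

### C. Above the transition

*Proof of Theorem 2(b).* Let $W(t)=E\operatorname{Var}_{\mathcal T}x_o^\pm(t)$. By symmetry the two signs give the same value, and $V\le W$.

To bound $|y_i|$, replace the rates in (10) by lower bounds and the $R_i$ by upper bounds. Use (12) during $[t-\ell,t]$ if the path is quiet, and (11) in all other cases. This gives
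$$|y_n^+(t)|\le\sum_\sigma\int_0^tk_v^\sigma(t,\tau)\,|y_0^\sigma(\tau)|\,d\tau,$$
with non-negative kernels that depend neither on $\mathcal T_v$ nor on its signs.

Put $k_v=k_v^++k_v^-$. Its total mass $|k_v|$ is the output of the comparison system for the constant input 1. It is always at most $g^n$, where $g=\max(e^{4K},e^{2C})$. On a quiet path it is at most $2\theta^n/\kappa$, provided $\ell$ is chosen large enough in terms of the degrees.

Apply the upper bound in (7) given $\mathcal T$. The blocks are the individual signs with $|v|<n$ and the sets of signs in each $\mathcal T_v$ with $|v|=n$. Resampling a block of the second kind gives $E\,y_0^\sigma(\tau)^2=2W(\tau)$. Minkowski's inequality then yields
$$W(t)\le\rho(t)+E\sum_{|v|=n}\Big(\int_0^tk_v(t,\tau)\sqrt{W(\tau)}\,d\tau\Big)^2.\tag{15}$$
The term $\rho(t)$ comes from the individual signs. It is at most $2m_0^2\sum_{i<n}(cg^2)^i$, and it tends to zero by forgetting.

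Fix $n$ with $4(c\theta^2)^n/\kappa^2\le1/4$. By (9), there are $t_0$ and $w_0>0$, independent of $m_0$, such that $E\sum_v|k_v|^2\le1/2$ whenever $t\ge t_0$ and $W(t)\le w_0$.

For small $m_0$ we have $\rho<w_0/2$ at all times. We also have $W<w_0$ on $[0,t_0]$, by locality and continuous dependence, since $W=0$ when $m_0=0$. Then (15) excludes a first time at which $W=w_0$.

The mass of $k_v(t,\cdot)$ on any fixed interval tends to zero as $t\to\infty$, because the rates are bounded below in terms of the degrees. So (15) gives $\limsup W\le\frac12\limsup W$. Thus $V\to0$, and (9) gives $Em_o^2\to0$. ∎

## VI. Approximate Solutions of the Cavity Equations

This section does not involve the dynamics. Call a family $u_v\in[-K,K]$ *one-sided* if $u_v$ is a measurable function, the same for all $v$, of $\mathcal T_v$ and its signs. Its BP residual is
$$\epsilon=E\Big|u_o-f\Big(\sum_{|k|=1}u_k\Big)\Big|.$$

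**Proposition 2.** *For all $c,K,q>0$ there is $\epsilon_*>0$ such that every one-sided family with $E\operatorname{Var}_{\mathcal T}u_o\ge q$ has $\epsilon\ge\epsilon_*$.*

The proof compares two copies of the recursion, as in the bivariate uniqueness criterion of Aldous and Bandyopadhyay [10]. It then moves their correlation continuously into a forbidden range. This device is due to Gamarnik and Sudan [16].

*Proof.* Suppose that $E\operatorname{Var}_{\mathcal T}u_o\ge q$ and that $\epsilon$ is small. Let $\Phi_n$ be the value obtained at the root by iterating $u\mapsto f(\sum u)$ from the variables $u_v$ with $|v|=n$. Then $E|u_o-\Phi_n|\le\epsilon\sum_{i<n}(c\theta)^i$. For fixed $n$, the error $\epsilon_n=\|u_o-\Phi_n\|_2$ therefore tends to zero with $\epsilon$.

We have $f'(h)=\sinh2K/(\cosh2K+\cosh2h)$, so $0<f'\le\theta$ and $|(\log f')'|\le2$. The derivative $\partial_v\Phi_n$ is the product of the factors $f'$ at the ancestors of $v$. The argument of the $i$-th factor is $\theta^{i-1}$-Lipschitz in each variable. Hence, for all $v$ and $w$ in generation $n$,
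$$|\partial_w\log\partial_v\Phi_n|\le C_0:=2/(1-\theta),\qquad|\partial_w\partial_v\Phi_n|\le C_0.\tag{16}$$

Let $\phi_v(y)$ be $E_{\mathcal T}\Phi_n$ with $u_v$ replaced by $y$. Define
$$A_v=\max_{|y|\le K}\phi_v'(y),\qquad\Lambda_n=E\sum_{|v|=n}A_v^2.$$
The number $A_v$ does not depend on $\mathcal T_v$. By (16), the function $g_v=\phi_v/A_v$ satisfies $\omega\le g_v'\le1$, where $\omega=e^{-2KC_0}$.

**Step 1: $\Lambda_n\le1/2$ for some $n$ bounded in terms of $c,K,q$.**

There is $\eta>0$ with the following property. If $|Y|\le2K$ and $EY^2\ge\omega^2q/2$, and $S$ is a sum of independent centred variables bounded by $\eta$, then
$$\|Y-S\|_2\ge2\eta.\tag{17}$$
Otherwise, letting $\eta\to0$, the central limit theorem would give a non-degenerate Gaussian law supported in $[-2K,2K]$. Fix such an $\eta$, and an integer $l\ge1$ with $2K\theta^l\le\eta$.

The operators
$$\Pi_nY=\sum_{|v|=n}\big(E[Y\,|\,\mathcal T,\text{ signs in }\mathcal T_v]-E_{\mathcal T}Y\big)$$
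are orthogonal projections with decreasing ranges. We have $\Pi_n\Phi_n=\sum_vA_vY_v$, where $Y_v=g_v(u_v)-E_{\mathcal T}g_v(u_v)$.

Let $\tilde u_v$ be the value recomputed at $v$ from its descendants $l$ generations below. Consider the event
$$\mathcal E_v=\{\operatorname{Var}_{\mathcal T}u_v\ge q/2,\ \ E_{\mathcal T}(u_v-\tilde u_v)^2\le\eta^2\}.$$
It depends only on $\mathcal T_v$, and its probability is at least $q/(2K^2)-\epsilon_l^2/\eta^2$. For small $\epsilon$ this is at least $p_0=q/(4K^2)$.

Given $\mathcal T$, the variable $S_v=\Pi_{n+l}\,g_v(\tilde u_v)$ is a sum of independent centred terms bounded by $2K\theta^l$. On $\mathcal E_v$, it is within $\eta$ of $\Pi_{n+l}Y_v$ in conditional $L^2$ norm, and $E_{\mathcal T}Y_v^2\ge\omega^2q/2$. So (17) gives $E_{\mathcal T}(Y_v-\Pi_{n+l}Y_v)^2\ge\eta^2$ on $\mathcal E_v$.

The terms for different $v$ are conditionally orthogonal. Therefore
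$$\eta^2p_0\Lambda_n\le\|(\Pi_n-\Pi_{n+l})\Phi_n\|_2^2\le2\|(\Pi_n-\Pi_{n+l})u_o\|_2^2+2\epsilon_n^2.$$
Fix an integer $j_*\ge8K^2/(\eta^2p_0)$. Over $n=l,2l,\dots,j_*l$, the quantities $\|(\Pi_n-\Pi_{n+l})u_o\|_2^2$ sum to at most $K^2$. One of them is at most $K^2/j_*$. For that $n$ and small $\epsilon$, we get $\Lambda_n\le1/2$.

**Step 2: a forbidden range of correlations.**

Keep each sign with probability $p$ and resample it otherwise. Let $u'_v$ be the resulting family. For two variables in $[-K,K]$, define
$$I(u,u')=\iint\big|\operatorname{Cov}_{\mathcal T}(1_{u>y},1_{u'>y'})\big|\,dy\,dy'.$$
By *decoupling* a pair we mean replacing its conditional law by the product of its marginals. Two integrations by parts show that $I(u,u')$ is the supremum of the change that decoupling produces in $E_{\mathcal T}\Psi(u,u')$, over smooth $\Psi$ with $|\partial_y\partial_{y'}\Psi|\le1$.

Put $I_v=I(u_v,u_v')$ and $\mathcal I(p)=EI_o$. Then $\mathcal I(0)=0$ and $\mathcal I(1)=E\operatorname{Var}_{\mathcal T}u_o\ge q$. Expanding in products of signs writes each covariance as a power series in $p$ with summable coefficients. Hence $\mathcal I$ is continuous.

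Given $\mathcal T$, the pairs $(u_v,u_v')$ with $|v|=n$ are independent. Decouple them one at a time in $E_{\mathcal T}\Psi(\Phi_n,\Phi_n')$. The step at $v$ costs at most
$$I_v\,\sup_{y,y'}\tilde E\big[\partial_v\Phi_n(y,\mathbf u)\,\partial_v\Phi_n(y',\mathbf u')\big],$$
where $\tilde E$ averages over the other pairs, some of which are already decoupled. If all of them were decoupled, this average would be $\phi_v'(y)\phi_v'(y')\le A_v^2$. By (16), decoupling a further pair $w$ changes it by at most $C_0^2I_w$. Thus
$$I(\Phi_n,\Phi_n')\le\sum_vA_v^2I_v+C_0^2\sum_{v\ne w}I_vI_w.$$

Replacing $(\Phi_n,\Phi_n')$ by $(u_o,u_o')$ changes the expectation of the left side by at most $8K\epsilon_n$. Each $I_v$ depends only on $\mathcal T_v$, and $A_v$ does not depend on $\mathcal T_v$. Taking expectations and using Step 1, we obtain
$$\mathcal I(p)\le\tfrac12\mathcal I(p)+C_2\,\mathcal I(p)^2+8K\epsilon_n,\qquad C_2=C_0^2\max_{n\le j_*l}EZ_n^2.$$
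By continuity we may choose $p$ with $\mathcal I(p)=\min\{q,1/(4C_2)\}$. This gives $32K\epsilon_n\ge\min\{q,1/(4C_2)\}$, which is impossible for small $\epsilon$. ∎

## VII. Perpetual Motion

*Proof of Theorem 2(a).* Suppose that $E\,\Omega_{t_j}[m_o]\to0$ along some $t_j\to\infty$, and pass to a limit system. In it, $x_o^0$ is almost surely constant on $[0,1]$. By (4), so is its target.

**The messages are constant.** Let $\vartheta=\tanh2K$. For a site with one input $(a,b)$, and for a site with two inputs $(a,b)$ and $(a',b')$, the targets $\hat x^0$ are
$$\frac{\theta a}{1-\theta b}\qquad\text{and}\qquad\frac{\vartheta(a+a')}{2-\vartheta(b+b')}.\tag{18}$$
Both degrees have positive probability. By continuity, both expressions are constant on $[0,1]$ for every choice of trajectories in the support of $\mu$. This includes choosing the same trajectory twice.

Take a trajectory in the support for which $a$ is not identically zero on $[0,1]$, and use it for all inputs. Both constants in (18) are then non-zero. Their reciprocals are
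$$\frac1{\theta a}-\frac ba\qquad\text{and}\qquad\frac1{\vartheta a}-\frac ba.$$
Since $\theta\ne\vartheta$, it follows that $a$ is constant, and then so is $b$.

Proposition 1 guarantees that such a trajectory exists. Pair it, in the second expression of (18), with any trajectory in the support that has $a\equiv0$ on $[0,1]$. The latter must then have constant $b$ as well. Thus all messages are constant on $[0,1]$.

**Constant messages are impossible.** The function $A(h)=\frac12[\tanh(h+K)+\tanh(h-K)]$ is an odd homeomorphism from $[-\infty,\infty]$ onto $[-1,1]$. Define the one-sided families
$$u_v^{(j)}=f\big(A^{-1}(a_v(t_j))\big).$$
By Lemma 2(i), the BP equation holds exactly for these variables in the limit system. Their residuals therefore tend to zero.

By symmetry, $E\operatorname{Var}_{\mathcal T}u_o^{(j)}=E(u_o^{(j)})^2$. By Proposition 1 this is bounded away from zero. This contradicts Proposition 2 and proves (3).

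**The remaining claims.** By (8), $E\,\Omega_t[m_o]\le e^4Em_o(t+1)^2$. Hence $\liminf Em_o(t)^2>0$.

For fixed $t$, locality lets us approximate $m_o(t)$ in $L^2$ by a bounded function $Y$ of the tree and the signs in its first $n$ generations. By forgetting, resampling those signs changes $m_o(t')$ by an amount that tends to zero as $t'\to\infty$. Given $\mathcal T$, the resampled magnetization is centred and independent of $Y$. Therefore $E[m_o(t)m_o(t')]\to0$. ∎

## VIII. Comparison with the Exact Dynamics

### A. Viana–Bray model

*Proof of Theorem 3(a).* We use the classical entropy production formula. Let $\mathcal H(t)$ be the relative entropy of the exact law $P_t$ with respect to the Gibbs measure. On a graph with $N_e$ edges, $0\le\mathcal H\le N\log2+2KN_e$.

For a configuration with $\sigma_i=-1$, let $j_+$ be the probability flux out of it through a flip of spin $i$, and $j_-$ the reverse flux. Summing over these configurations at fixed $i$, we have $\sum(j_+-j_-)=\dot M_i/2$ and $\sum(j_++j_-)\le1$. Detailed balance and Cauchy–Schwarz give
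$$-\dot{\mathcal H}=\sum_i\sum(j_+-j_-)\log\frac{j_+}{j_-}\ \ge\ 2\sum_i\sum\frac{(j_+-j_-)^2}{j_++j_-}\ \ge\ \frac12\sum_i\dot M_i^2.\tag{19}$$

The quantity $\dot M_i$ is the mean of the bounded local function $-2\sigma_ir_i$, so $\overline{\dot M^2}$ exists by locality. Integrating (19) and using $N_e/N\to c/2$ proves the first claim. In particular $\overline{\Omega_t[M]}\to0$. The second claim follows from (3) and the triangle inequality
$$\Big(\int_t^{t+1}\delta m^2\,d\tau\Big)^{1/2}\ge\overline{\Omega_t[m]}^{\,1/2}-\overline{\Omega_t[M]}^{\,1/2}.\qquad∎$$

For $c\theta^2>1$, the CME thus has no analogue of (19). No functional of size $O(N)$ can decrease along its solutions at a rate of at least a fixed positive multiple of $\sum_i\dot m_i^2$.

### B. Ferromagnet and Random Field Ising model

*Proof of Theorem 3(b).* Work on $\mathcal T$ with its fields. Freeze the spins of generation $n$ at $+1$, and their messages at $(1,1)=\chi(\infty)$. Call the resulting root magnetizations $M^{(n)}(t)$ and $m^{(n)}(t)$. Both dynamics preserve order and start from the largest state, so both quantities decrease in $t$ and in $n$.

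As $n\to\infty$ they converge to $M_o(t)$ and $m_o(t)$. As $t\to\infty$, $M^{(n)}(t)$ converges to the Gibbs magnetization of the finite tree with plus boundary. By Lemma 1 and forgetting, $m^{(n)}(t)$ converges to the BP value, which on a tree is the same number. Decreasing limits commute, so $m_o(t)-M_o(t)\to0$ almost surely. Dominated convergence completes the proof. ∎

## IX. Conclusions

In the thermodynamic limit, and from the initial condition of [1], the CME behaves in two different ways on the models tested there. For the ferromagnet and the RFIM it becomes exact at long times, even at the critical point. For the ±J Viana–Bray model below its transition it never comes to rest. The non-zero Edwards–Anderson parameter that it predicts there belongs to a pattern that keeps changing.

Frustrated loops play no part in the proof. By the gauge transformation of Section IV, Theorem 2 also holds for the pure ferromagnet started from a quenched random pattern $m_i(0)=\pm m_0$. The obstruction comes from the one-sided dependence of the messages. Proposition 2 applies to any scheme with this dependence, including BP with damping or memory.

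Several questions remain open. We have not shown that the state $m_0=1$ relaxes at every temperature above the transition. We make no claim about convergence as $t\to\infty$ on a fixed finite graph, or about couplings of unequal strength. The motion is reminiscent of chaos in asymmetric neural networks [17], but we have not proved sensitive dependence on initial conditions.

## References

[1] E. Aurell, G. Del Ferraro, E. Domínguez and R. Mulet, Phys. Rev. E 95, 052119 (2017); arXiv:1607.06959.

[2] L. Viana and A. J. Bray, J. Phys. C 18, 3037 (1985).

[3] D. Machado and R. Mulet, Phys. Rev. E 104, 054303 (2021); arXiv:2106.14822.

[4] E. Aurell, D. Machado and R. Mulet, *A closure for the Master Equation starting from the Dynamic Cavity Method*, arXiv:2211.09692.

[5] E. Domínguez, D. Machado and R. Mulet, J. Stat. Mech. (2020) 073304; arXiv:2004.03674.

[6] K. Hu and K. Ramanan, *An H-theorem for a conditional McKean–Vlasov process related to interacting diffusions on regular trees*, arXiv:2412.07710.

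[7] E. Aurell and H. Mahmoudi, *A message-passing scheme for non-equilibrium stationary states*, arXiv:1012.3388.

[8] D. J. Thouless, Phys. Rev. Lett. 56, 1082 (1986).

[9] Y. Kabashima, *Propagating beliefs in spin glass models*, arXiv:cond-mat/0211500.

[10] D. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. 15, 1047 (2005).

[11] I. Neri, N. S. Skantzos and D. Bollé, *Gallager error correcting codes for binary asymmetric channels*, arXiv:0803.2580.

[12] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024), Ch. 2.

[13] J. T. Chayes, L. Chayes, J. P. Sethna and D. J. Thouless, Commun. Math. Phys. 106, 41 (1986).

[14] T. E. Harris, Proc. Cambridge Philos. Soc. 56, 13 (1960).

[15] B. Efron and C. Stein, Ann. Statist. 9, 586 (1981); J. M. Steele, Ann. Statist. 14, 753 (1986).

[16] D. Gamarnik and M. Sudan, Ann. Probab. 45, 2353 (2017).

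[17] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. 61, 259 (1988).
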